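\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[round,sort]{natbib}
\usepackage[vlined,ruled]{algorithm2e}

\newcommand{\dist}{\mathcal{D}}
\newcommand{\expt}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\esc}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bit}[1]{\textit{\textbf{#1}}}
\newcommand{\oprocend}{\hfill$\square$}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Spatial Quickest Detection of a Moving Anomaly:\\ The Exact Escape Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how quickly $m$ vehicles with noisy sensors can detect an anomaly that follows an unknown worst-case path, fixed in advance. The environment is a toroidal grid of $n$ identical regions in dimension at least two. The anomaly may take one step every $k$ time slots, at known instants. The observation densities are known and have finite Kullback-Leibler divergences. We let $k$ grow, with $\log\log n\ll mk=O(\log n)$ and with travel time $o(k)$ between adjacent regions. For a mean time to false alarm $\gamma\ge n^2$, we show that the optimal delay over all routing and detection policies is
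$e^{o(mk)}[\,n+(1+ne^{-mk\esc})\log\gamma\,]$.
We characterize the constant $\esc$, the escape exponent, by a variational formula. The result gives a sharp threshold at $mk=(\log n)/\esc$, below which the coefficient of $\log\gamma$ grows as a power of $n$. Above it, for large $\gamma$ and under a condition that Gaussian sensors on the standard grids satisfy, the motion of the anomaly costs nothing to first order. For a Gaussian mean shift with divergence $\dist$ on the eight-neighbor planar grid, $\esc=(\pi^2/8-\pi^4/96)\dist$.
\end{abstract}

\begin{IEEEkeywords}
vehicle routing, quickest detection, moving anomalies, persistent surveillance, controlled sensing, error exponents.
\end{IEEEkeywords}

\section{Introduction}
Many of the events that surveillance vehicles look for do not stay in place: a spill drifts, and an intruder walks. When sensors are noisy and false alarms must be rare, a single encounter with such an anomaly does not justify an alarm. The vehicles have to stay with it while evidence accumulates. A short run of misleading observations may let it slip away, and then the whole environment has to be searched again.

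\citet{SPB} posed the joint design of vehicle routes and detection rules as the spatial quickest detection problem. Their anomalies remain in one region, and they list anomalies that move between regions as an open direction. In this paper we determine, for large grids, how many vehicles such an anomaly calls for, and how much delay results from having fewer.

\textbf{Our setup and approach.}
We consider $n$ identical regions on a torus of dimension $d\ge2$. An anomaly appears at an unknown time and follows an unknown path that is fixed in advance. Between two of its steps, whose timing is known, each of $m$ vehicles can take $k$ observations. We write $N=mk$ and work in a regime in which $k$ is large, local travel is fast relative to the anomaly, and $\log\log n\ll N=O(\log n)$. The delay turns out to be governed by the least unlikely way of losing the anomaly. We describe this event by a deterministic optimization problem, whose value is the \emph{escape exponent} $\esc$. Its near-optimal solutions give a lower bound for every policy, and its value function gives a routing policy that meets the bound.

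\textbf{Related work.}
For a static anomaly, \citet{SPB} analyze randomized routing combined with parallel CUSUM tests. \citet{XMM} show that, without travel times and for a fixed number of streams, one steerable sensor asymptotically matches the delay of a sensor placed at the right stream. See also \citet{GSL} and the survey by \citet{HK}.

For a moving anomaly, \citet{RMV} introduce a worst-path delay criterion and find optimal tests when every region is observed at all times. No routing decision arises in their setting. \citet{CT} study adaptive sensing of a signal whose support jumps to uniformly random locations. They treat sample sizes comparable to the time needed to meet the signal once. \citet{KMP} and \citet{LLD} study the search for an invisible moving target with noiseless observations. \citet{NAV} give upper and lower bounds on the fixed-sample error exponent of controlled sensing among static hypotheses. We know of no earlier matching bounds for a worst-path anomaly followed by noisy mobile sensors.

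Several of our tools are borrowed. The lower bound uses exponential tilting \citep{Chernoff}, the change-of-measure argument of \citet{Lai}, and the unpredictable paths of \citet{BPP} and \citet{HM}. The splitting of beliefs in the definition of $\esc$ comes from games with incomplete information \citep{AM}. Our routing rule is a potential-based approachability strategy \citep{Blackwell,CBL} applied to the scores of \citet{Viterbi}.

\textbf{Paper contributions.}
This work makes three contributions, in the model and regime of Section~\ref{sec:setup}. First, we define the escape exponent (Section~\ref{sec:exponent}). On the standard grids, and under an explicit condition on the sensors, we show that
\[
\esc=\sum_{t\ge1}C(1/M_t),
\]
where $C$ is the Chernoff function of the sensor and $M_t$ is the number of regions that the anomaly can reach in $t$ steps.

Second, we show that no policy can stay with the anomaly for more than $e^{N(\esc+o(1))}$ steps on average (Section~\ref{sec:lower}), and we design a tracker that stays with it for $e^{N(\esc-o(1))}$ steps (Section~\ref{sec:tracker}). Both results hold for every pair of distinct densities with finite divergences.

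Third, we determine the optimal detection delay up to a factor $e^{o(N)}$ (Section~\ref{sec:main}). This identifies $(\log n)/(k\esc)$ as the critical fleet size for small false alarm rates. If $\esc$ does not exceed the divergence $\dist$ of the sensor, a fleet that exceeds this size by any fixed factor attains the first-order delay for a static anomaly at a known location.

\section{Problem Setup}\label{sec:setup}
The regions are the $n=L^d$ sites of the torus $(\Z/L\Z)^d$, with $d\ge2$. Time is divided into slots, and the slots are grouped into \emph{epochs} of $k$ slots each. Regarding the vehicles, we assume that:
\begin{itemize}
\item[(A1)] in each slot, each of the $m$ vehicles either observes its current region or travels; a unit lattice step takes $\tau\ge0$ slots; several vehicles may observe the same region.
\end{itemize}
Regarding the anomaly, we assume that:
\begin{itemize}
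\item[(A2)] it is present from an unknown slot $\nu$ onward, and occupies region $x_t$ during epoch $t$; the path $\boldsymbol x=(x_t)$ is unknown and deterministic, with $x_{t+1}-x_t\in S$. Here $S\subset\Z^d$ is a known finite symmetric set that contains $0$ and the unit vectors $e_1,\dots,e_d$.
\end{itemize}
Regarding the observations, we assume that:
\begin{itemize}
\item[(A3)] given the past, the observations of a slot are independent, with density $f^1$ at a region that contains the anomaly and $f^0$ elsewhere;
\item[(A4)] the densities are known, and the Kullback-Leibler divergences $\dist=\dist(f^1,f^0)$ and $\dist'=\dist(f^0,f^1)$ are positive and finite.
\end{itemize}

An observation of a region that contains the anomaly is called a \emph{contact}. A policy consists of a causal, possibly randomized, routing rule and an alarm time $\sigma$. For the analysis, we let the routing continue after the alarm.

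\begin{definition}[\bit{Optimal detection delay}]
Let $\expt_\infty$ denote expectation when no anomaly appears. The optimal delay is
\[
\delta^*=\inf\Big\{\sup_{\nu,\boldsymbol x}\expt_{\nu,\boldsymbol x}[\sigma-\nu+1\mid\sigma\ge\nu]\;:\;\expt_\infty[\sigma]\ge\gamma\Big\},
\]
where the infimum is over all policies. \oprocend
\end{definition}

Let $N=mk$. All limits are taken as $n\to\infty$, with $d,S,f^0,f^1$ fixed. The parameters $m,k,\tau,\gamma$ may depend on $n$, subject to
\begin{equation}\label{eq:regime}
k\to\infty,\qquad \tau=o(k),\qquad \frac{N}{\log\log n}\to\infty,\qquad N=O(\log n),\qquad \gamma\ge n^2 .
\end{equation}
In particular, every fixed power of $\log n$ is $e^{o(N)}$. A single vehicle with $k$ proportional to $\log n$ and constant $\tau$ satisfies \eqref{eq:regime}.

Let $B_t=S+\dots+S$ ($t$ terms), with $B_0=\{0\}$, and let $M_t=|B_t|$. The Chernoff function is
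\begin{equation}\label{eq:chernoff}
C(s)=-\log\int (f^1)^s(f^0)^{1-s}
=\min_g\big\{s\,\dist(g,f^1)+(1-s)\,\dist(g,f^0)\big\},\qquad s\in[0,1].
\end{equation}
The minimum is attained by the density $g_s\propto(f^1)^s(f^0)^{1-s}$. The function $C$ is concave, vanishes exactly at $0$ and $1$, and has slopes $\dist'$ and $-\dist$ at these points. It is therefore Lipschitz with constant $\bar\dist=\max\{\dist,\dist'\}$, and
\begin{equation}\label{eq:Cbounds}
2C(\tfrac12)\min\{s,1-s\}\le C(s)\le\min\{s\dist',(1-s)\dist\}.
\end{equation}

\begin{remark}[\bit{Delay criterion}]
Our upper bounds also hold conditionally on the entire history before slot $\nu$. The results are therefore the same for the worst-path Lorden criterion of \citet{RMV}. \oprocend
\end{remark}

\section{The Escape Exponent}\label{sec:exponent}
In this section we define the escape exponent, establish its basic properties, and evaluate it on the standard grids.

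\subsection{Escape plans}
Consider finitely supported functions $q:\Z^d\to[0,\infty)$, with mass $|q|=\sum_xq(x)$. Write $q\to q'$ if $q'$ is obtained by transporting the mass of $q$ along steps in $S$. Define $H(0)=0$ and
\[
H(q)=|q|\max_x C\big(q(x)/|q|\big).
\]
If the anomaly has law $q$, then by \eqref{eq:chernoff} a relative entropy of at most $H(q)$ suffices to make one observation uninformative about its position, wherever that observation is taken.

\begin{definition}[\bit{Escape exponent}]\label{def:plan}
Fix $\lambda>0$. A \emph{plan from $q$} is a finite rooted tree whose root is labeled $q$. A node labeled $p$ does one of the following:
\begin{enumerate}
\item it \emph{splits} into two children with labels $p_1+p_2=p$, at no cost;
\item it \emph{advances} to one child with a label $p'$ such that $p\to p'$, at cost $H(p')$;
\item it \emph{stops}, at cost $\lambda\|p\|_\infty$.
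\end{enumerate}
Let $K(q)$ be the infimum of the total cost over plans from $q$. Let $\esc_\lambda$ be the value of $K$ at a unit point mass. The \emph{escape exponent} is the increasing limit $\esc=\lim_{\lambda\to\infty}\esc_\lambda$. \oprocend
\end{definition}

A plan from a unit point mass describes a random motion. At a split, an anomaly at $x$ selects child $i$ with probability $p_i(x)/p(x)$. At an advance, it takes one step according to the transport. The label $p(x)$ of a node is then the probability of reaching that node at position $x$. A large $\lambda$ forces the position to be well spread when the plan stops.

We also use the function
\[
K^+(q)=\inf\Big\{\sum_i\big(H(q_i)+K(q_i)\big)\;:\;q=\sum_iq_i\Big\},
\]
where the sums are finite. The next lemma is proved in the Appendix.

\begin{lemma}[\bit{Unpredictable path}]\label{lem:path}
There are a random path $(Y_j)$ in $\Z^d$, with $Y_0=0$ and steps in $\{0,e_1,\dots,e_d\}$, and a constant $c_1=c_1(d)$ such that, for all $j\ge0$, $t\ge1$, $L\ge1$ and $y$,
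\[
\prob(Y_{j+t}\equiv y \bmod L\mid Y_0,\dots,Y_j)\le c_1\big(t^{-3/2}+L^{-d}\big).
\]
\end{lemma}

\begin{lemma}[\bit{Properties of the value function}]\label{lem:K}
The following statements hold:
\begin{enumerate}
\item $K$ and $K^+$ are positively homogeneous, convex, monotone and continuous;
\item $K(q)\le K^+(q')$ whenever $q\to q'$, and $K\le K^+\le K+H$;
\item if $|q|=1$, then $K(q)\ge\esc_\lambda\|q\|_\infty$ and $K^+(q)\le\min\{\esc_\lambda,(\lambda+\dist')\|q\|_\infty\}$;
\item $0<\esc<\infty$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Homogeneity follows by scaling and subadditivity by splitting. Together they give convexity. By \eqref{eq:chernoff},
\[
H(q)=\max_x\min_g\Big\{q(x)\dist(g,f^1)+\sum_{y\ne x}q(y)\dist(g,f^0)\Big\},
\]
so $H$ is monotone. A plan from $q$ can be \emph{restricted} to any $p\le q$ by keeping its splitting proportions and transport kernels. This lowers every label and hence every cost. Thus $K$ is monotone, and likewise $K^+$. Splitting into point masses, on which $H$ vanishes, shows that $K(q)$ and $K^+(q)$ are at most $\esc_\lambda|q|$. With monotonicity and subadditivity, this makes both functions Lipschitz in the $\ell^1$ norm. This proves (i).

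If $q\to q'=\sum_iq_i'$, the transport gives a decomposition $q=\sum_iq_i$ with $q_i\to q_i'$. Hence $K(q)\le\sum_i(H(q_i')+K(q_i'))$. Since also $q\to q$, statement (ii) follows. For (iii), restrict $q$ to its largest atom, and use $H(q)\le\dist'\|q\|_\infty$ and $K(q)\le\lambda\|q\|_\infty$.

For (iv), follow the path of Lemma~\ref{lem:path} for $T$ steps without splitting. Letting $L$ and then $T$ tend to infinity gives $\esc_\lambda\le\dist'c_1\sum_tt^{-3/2}$ for every $\lambda$. Next let $\kappa=2C(\frac12)/M_1$ and $\lambda\ge\kappa$. If $q\to q'$ have unit mass and $a=\|q'\|_\infty$, then $\|q\|_\infty\le\min\{1,M_1a\}$. By \eqref{eq:Cbounds}, $\kappa\|q\|_\infty\le H(q')+\kappa\|q'\|_\infty$. Induction from the leaves shows that every plan from $q$ costs at least $\kappa\|q\|_\infty$. Hence $\esc\ge\kappa$.
\end{IEEEproof}

\subsection{Evaluation on standard grids}
\begin{theorem}[\bit{Closed form}]\label{thm:closed}
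Let $\bar\esc=\sum_{t\ge1}C(1/M_t)$. The following statements hold:
\begin{enumerate}
\item if $S=\{-1,0,1\}^d$, or if $d=2$ and $S=\{0,\pm e_1,\pm e_2\}$, then $\esc\le\bar\esc$;
\item for every $S$, if $C(\frac12)\ge\max\{C(1/M_1),\bar\esc/2\}$, then $\esc\ge\bar\esc$.
\end{enumerate}
When both hypotheses hold, $\esc=\bar\esc\le\dist$.
\end{theorem}
\begin{IEEEproof}
For (i), it suffices to transport the uniform law on $B_t$ to the uniform law on $B_{t+1}$ for each $t$. Indeed, the resulting plan with $T$ advances costs $\sum_{t\le T}C(1/M_t)+\lambda/M_T$, which tends to $\bar\esc$. For the cube, take the coordinates $\lfloor(2t+1)U_i\rfloor-t$, with $U_i$ independent and uniform on $[0,1)$.

For the planar cross, let $G_t$ be the set of $(u,v)$ such that $u+v$ and $u-v$ lie in $\{-t,-t+2,\dots,t\}$, with $G_{-1}=\emptyset$. Then $B_t$ is the disjoint union of $G_t$ and $G_{t-1}$. Taking $2\lfloor(t+1)U_i\rfloor-t$ for the two rotated coordinates transports the uniform law on $G_t$ to that on $G_{t+1}$. Move all the mass of $G_{t-1}$ to $G_t$, and move the required fraction of the mass of $G_t$ to $G_{t+1}$. This fraction is at most one, because $|G_t|/M_t=(t+1)^2/((t+1)^2+t^2)$ decreases in $t$.

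For (ii), let $v_\lambda=\inf_{T\ge0}\{\sum_{t\le T}C(1/M_t)+\lambda/M_T\}$. Then $v_\lambda\le\bar\esc$, and $v_\lambda\to\bar\esc$ as $\lambda\to\infty$. We show that every plan from a unit point mass costs at least $v_\lambda$, by induction on the largest number of advances along a branch.

Follow the random branch until it either stops or advances to a label $p$ with $a=\|p\|_\infty/|p|>\frac12$. After $t$ advances the label is supported on $M_t$ sites at most, so $a\ge1/M_t$. If $a\le\frac12$, concavity and the hypothesis give $C(a)\ge C(1/M_t)$. Thus a branch that stops first pays at least $v_\lambda$ per unit mass. On a branch that first reaches $a>\frac12$, restrict the remaining plan to the largest atom and apply the induction hypothesis. The cost per unit mass is at least
\[
C(a)+av_\lambda\ge2C(\tfrac12)(1-a)+av_\lambda\ge v_\lambda .
\]
This proves (ii). Finally, $\bar\esc\le2C(\frac12)\le\dist$ by \eqref{eq:Cbounds}.
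\end{IEEEproof}

\section{Lower Bound for Arbitrary Policies}\label{sec:lower}
The anomaly does not observe the vehicles, so it cannot tell whether an attempt to escape has worked. It must therefore keep making attempts, while also moving in a way that exploits any attempt that has succeeded. We obtain both properties by interleaving an escape plan with the unpredictable path. The results of this section hold even if travel is instantaneous.

\begin{lemma}[\bit{Number of contacts}]\label{lem:contacts}
For each $\eps>0$ there is a probability law on paths with the following property. For all large $n$, every policy and every $\nu$, the expected number of contacts in any $\lfloor n/N^2\rfloor$ consecutive epochs, given $\sigma\ge\nu$, is at most $e^{N(\esc+4\eps)}$.
\end{lemma}
\begin{IEEEproof}
Take $\lambda$ large, and a plan from a unit point mass with cost at most $\esc+\eps$. Let $T\ge1$ bound its number of advances along a branch. Divide time into periods of $2T$ epochs. In each period the anomaly runs an independent copy of the plan from its current position, with one advance per epoch. It spends the rest of the period on the next steps of a single independent copy of $Y$.

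Fix a period that starts after $\nu$, and count epochs from its start. Condition on the past path, the past branches and the past actions and observations, and call the resulting law $\prob$. Let $A$ be the event that no contact occurs in the epochs $t$ with $N^3<t\le n/N^2$. We claim that
\begin{equation}\label{eq:escape}
\prob(A)\ge e^{-N(\esc+3\eps)}.
\end{equation}

Define a law $\mathbb Q$ on the first $\lfloor n/N^2\rfloor$ epochs, with the same motion and policy but different observations. In an epoch in which the current copy of the plan has advanced to the label $p$, an observation at $y$ has density $g_{p(y)/|p|}$. After this copy stops, all observations have density $f^0$. For large $L$ the supports of the labels embed in the torus, so this is well defined.

Under $\mathbb Q$ the observations depend on the motion only through the branch. Given the current node and the observations so far, the position therefore has law $p/|p|$. By the chain rule and \eqref{eq:chernoff}, an observation at $y$ contributes on average $C(p(y)/|p|)\le H(p)/|p|$ to $\dist(\mathbb Q,\prob)$. The node is reached with probability $|p|$, and an epoch has at most $N$ observations. The epochs before the stop thus contribute at most $N(\esc+\eps)$.

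Let $a=\|p\|_\infty/|p|$ at the leaf reached. The stopping costs give $\expt[a]\le(\esc+\eps)/\lambda$. In the first $t$ epochs after the stop, the anomaly takes at least $t/2$ steps of $Y$. Given the leaf, its displacement in these epochs, its position at the stop, and the observations are independent under $\mathbb Q$. By Lemma~\ref{lem:path}, an observation taken $t$ epochs after the stop is a contact with conditional probability at most
\begin{equation}\label{eq:hit}
\min\{a,\,3c_1t^{-3/2}\}+c_1/n .
\end{equation}
Each such contact contributes $\dist'$ to the divergence. The sum of \eqref{eq:hit} over $t\le n/N^2$ is $O(a^{1/3}+N^{-2})$, with a constant that depends only on $d$. If $\lambda$ is large enough, Jensen's inequality gives $\dist(\mathbb Q,\prob)\le N(\esc+2\eps)$ for large $n$. The bound \eqref{eq:hit} also gives $\mathbb Q(A^c)=O(N^{-1/2})$. Now \eqref{eq:escape} follows from the data processing inequality
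\begin{equation}\label{eq:dp}
\dist(\mathbb Q,\prob)\ge\mathbb Q(A)\log\frac1{\prob(A)}-\log2 .
\end{equation}

Consider a window of $\lfloor n/N^2\rfloor$ epochs. Let $t_0$ be its first period start after $\nu$. Let $t_{i+1}$ be the first period start after the first contact that occurs more than $N^3$ epochs after $t_i$. At most $N(N^3+2T)$ contacts occur between $t_i$ and $t_{i+1}$, and at most $2TN$ occur in the window before $t_0$. By \eqref{eq:escape}, each $t_i$ is the last one in the window with conditional probability at least $e^{-N(\esc+3\eps)}$. The expected number of contacts is therefore $O(N^4e^{N(\esc+3\eps)})$.
\end{IEEEproof}

\begin{theorem}[\bit{Global lower bound}]\label{thm:lower}
Under (A1)--(A4) and \eqref{eq:regime}, the following statements hold:
\begin{enumerate}
\item $\delta^*\ge e^{-o(N)}\big[n+(1+ne^{-N\esc})\log\gamma\big]$;
\item $\delta^*\ge(1-o(1))\log\gamma/(m\dist)$.
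\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Consider a policy with $\expt_\infty[\sigma]\ge\gamma$ and finite delay $\delta$. For every integer $W\ge1$ there is a $\nu$ with $\prob_\infty(\sigma\ge\nu)>0$ and
\begin{equation}\label{eq:window}
\prob_\infty(\sigma<\nu+W\mid\sigma\ge\nu)\le W/\gamma .
\end{equation}
Otherwise, summing over consecutive windows would give $\expt_\infty[\sigma]<\gamma$. All probabilities below are conditional on $\sigma\ge\nu$.

For (i), let $W=\lceil2\delta\rceil$. By Markov's inequality, under any law on paths the alarm occurs in the $W$ slots from $\nu$ with probability at least $\frac12$. For a static anomaly at a uniformly random region, the run can be coupled with an anomaly-free run until the first contact. This gives $\frac12\le W/\gamma+mW/n$, and so $W\ge n/(4m)$.

If $W>\gamma^{3/4}$, then $W\ge n\log\gamma$ for large $n$, and (i) holds. Otherwise, draw the path from the law of Lemma~\ref{lem:contacts}, and let $V$ be the expected number of contacts in the $W$ slots. By convexity and the chain rule, the divergence of the observations from their anomaly-free law is at most $\dist V$. By \eqref{eq:dp} and \eqref{eq:window}, $\dist V\ge\frac18\log\gamma-\log2$. On the other hand, $V\le mW$. Lemma~\ref{lem:contacts} and $W\ge n/(4m)$ also give $V\le(W/n)e^{N(\esc+5\eps)}$. The three lower bounds on $W$ prove (i), because $\eps$ is arbitrary.

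For (ii), let $W=\lfloor(1-2\eps)\log\gamma/(m\dist)\rfloor$ and fix any path. The log-likelihood ratios of successive contacts are independent with mean $\dist$. Let $\Sigma_j$ be their partial sums. A change of measure and \eqref{eq:window} give
\[
\prob_{\nu,\boldsymbol x}(\sigma<\nu+W)\le\gamma^{1-\eps}\,\frac W\gamma+\prob\Big(\max_{j\le mW}\Sigma_j>(1-\eps)\log\gamma\Big).
\]
Both terms tend to zero, the second by the strong law of large numbers. Hence $\delta\ge(1-o(1))W$.
\end{IEEEproof}

\section{Adaptive Tracking Algorithm}\label{sec:tracker}
We now design a routing rule that starts from a known position of the anomaly and holds it for $e^{N(\esc-o(1))}$ epochs. The rule keeps a score for each nearby region. It normally observes the region with the highest score. When the scores show that a cheap escape is available, it observes the region at which that escape is most costly to conceal.

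\subsection{Design}
Fix a small rational $\eps>0$ and set $\beta=1-\eps$. Choose the following constants, in this order, with $J,I,R$ integers:
\begin{gather*}
\lambda\ \text{ with }\ \esc_\lambda\ge\esc-\eps,\qquad \esc_*=\beta^2\esc_\lambda,\qquad J\ge\frac{2(\lambda+\dist')}{\eps},\qquad
\eta=\frac\eps J\min_{\eps\le s\le1-\beta\eps}C(s),\\
\zeta=\min\Big\{\frac\eps4,\frac{\eps\eta}{14}\Big\},\qquad I\ge\frac{(\bar\dist+1)^2}{\zeta^2},\qquad R\ge\frac{2\esc}\eta .
\end{gather*}

The vehicles move together. In each epoch they will make a bounded number of trips of bounded length. Since $\tau=o(k)$ and $k\to\infty$, it suffices to reserve $o(k)$ slots per epoch for travel and rounding. In the analysis of the policy, $N$ denotes the number of observations that remain. This changes $N$ by a factor $1+o(1)$ and affects none of the statements. Each epoch consists of $I$ batches of $b=N/I$ observations.

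The scores form a function $\Lambda:\Z^d\to[-\infty,\infty)$. A site is \emph{live} if its score is finite, and the \emph{leader} is a site of largest score. The live sites will always lie in a translate of $B_{2R+1}$, so they can be identified with regions when $L$ is large. For $i\in\{0,\dots,I\}$, define
\begin{align}
F_i(q)&=\beta\Big[\Big(1-\frac iI\Big)K^+(q)+\frac iIK(q)\Big]+\zeta\Big(\|q\|_2^2+1-\frac iI\Big),\notag\\
\Phi_i(\Lambda)&=\max_q\big\{\langle q,\Lambda\rangle-NF_i(q)\big\}.\label{eq:Phi}
\end{align}
The maximum is over probability vectors on the live sites. It is attained at a unique point, because $F_i$ is continuous and strongly convex. The tracker is presented in Algorithm~\ref{algo:tracker}.

\begin{algorithm}[t]
\SetKwInOut{Input}{Input}
\Input{a position $x_0$ of the anomaly in the preceding epoch}
set $\Lambda(x_0)=0$ and $\Lambda=-\infty$ elsewhere\;
\For{\textup{each epoch}}{
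 \emph{prune:} set $\Lambda=-\infty$ outside $\text{leader}+B_{2R}$\;
 \emph{spread:} replace each $\Lambda(y)$ by $\max_{s\in S}\Lambda(y-s)$\;
 \For{$i=0,\dots,I-1$}{
  let $q^*$ be the maximizer in \eqref{eq:Phi}\;
  \eIf{$\Phi_i(\Lambda)\le\max\Lambda-N\esc_*$}
   {the batch is \emph{calm}, and its main site is the leader\;}
   {the batch is \emph{alert}, and its main site maximizes $C(q^*(y))$\;}
  take $\beta b$ observations at the main site\;
  take $\eps b/J$ observations at each of the $J$ best live sites (any surplus goes to the leader)\;
  add to each $\Lambda(y)$ the sum $Z(y)$ of the values $\log(f^1/f^0)$ just observed at $y$\;
 }
}
\caption{\textit{Adaptive Tracker}}\label{algo:tracker}
\end{algorithm}

\subsection{Analysis}
Let $x$ be the current position of the anomaly, and define
\[
\omega=\max\Lambda-\Lambda(x),\qquad \psi=\Phi_i(\Lambda)-\Lambda(x),
\]
where $i$ is the number of batches completed in the current epoch. We say that the tracker \emph{fails} when $x$ is pruned or when $\psi\ge-\eps N$.

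\begin{theorem}[\bit{Performance of the tracker}]\label{thm:tracker}
Let $a\in(0,\esc)$, and let $\eps$ be small enough. Run Algorithm~\ref{algo:tracker} from the true position for $h$ epochs, where $1\le h\le e^{N(\esc-a)}$. Under (A1)--(A4) and \eqref{eq:regime}, the following statements hold uniformly over paths:
\begin{enumerate}
\item with probability $1-o(1)$, the tracker does not fail and every batch has at least $\eps b/J$ contacts;
\item if $\esc\le\dist$, then for large $n$ the expected fraction of observations that are not contacts is at most $3\eps$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\emph{Step 1: deterministic facts.}
Suppose that $J$ sites have score at least $\Lambda(x)$. The uniform law on these sites and Lemma~\ref{lem:K}(iii) give $\psi\ge-N((\lambda+\dist')/J+2\zeta)\ge-\eps N$. Hence, before failure, $x$ is among the $J$ best sites, and each batch has at least $\eps b/J$ contacts. The point mass at the leader gives
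\begin{equation}\label{eq:psilow}
\psi\ge\omega-N(\beta\esc_\lambda+2\zeta).
\end{equation}
In particular, $\omega\le N\esc$ before failure. Initially, with $i=I$, we have $\omega=0$ and $\psi=-N(\beta\esc_\lambda+\zeta)\le-N\esc_*<-\eps N$.

In an alert batch, $F_i(q^*)<\esc_*$. Since $F_i(q)\ge\beta\esc_\lambda\|q\|_\infty$, it follows that $\|q^*\|_\infty<\beta$.

Pruning and spreading increase neither $\omega$ nor $\psi$, unless $x$ is pruned. Indeed, the largest score is unchanged, and the new position of the anomaly inherits at least the score of the old one. Moreover, given a law $q'$ on the new live sites, move the mass of each site to its best predecessor, and call the result $q$. Then $q\to q'$, the average scores agree, and $F_0(q')\ge\beta K(q)+\zeta\ge F_I(q)$ by Lemma~\ref{lem:K}(ii).

\emph{Step 2: one batch.}
Condition on the history at the start of a batch before failure, and let primes denote values after the batch. Let $n_y$ be the number of observations at $y$. For every vector $q$ with entries in $[0,1]$,
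\begin{equation}\label{eq:mgf}
-\log\expt\,e^{\beta(\langle q,Z\rangle-Z(x))}=n_xC\big(1-\beta+\beta q(x)\big)+\sum_{y\ne x}n_yC\big(\beta q(y)\big).
\end{equation}
By concavity, an observation at $y$ contributes at least $\beta C(q(y))$ to the right side, whether or not $y=x$. This is why the main site can be chosen without knowing $x$. If $q(x)\le\beta$, the $\eps b/J$ guaranteed contacts contribute at least $\eta b$. In particular,
\begin{equation}\label{eq:pair}
\expt\,e^{\beta(Z(y)-Z(x))}\le e^{-\eta b},\qquad y\ne x .
\end{equation}
Summing over the live sites gives, for large $n$,
\begin{equation}\label{eq:omega}
\expt\sum_{y\ne x}e^{\beta(\Lambda'(y)-\Lambda'(x))}\le M_{2R+1}e^{-\eta b}e^{\beta\omega},\qquad
\expt\,e^{\beta\omega'}\le1+\tfrac12e^{\beta\omega}.
\end{equation}

We next bound $\psi'$. Let $r=\|q-q^*\|_2$. Strong convexity gives $\langle q,\Lambda\rangle-NF_i(q)\le\Phi_i(\Lambda)-N\zeta r^2$. Lemma~\ref{lem:K}(ii) gives $N(F_i-F_{i+1})(q)\le b(\beta H(q^*)+\bar\dist r+\zeta)$. Therefore
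\[
\psi'-\psi\le\max_q\Big\{\langle q,Z\rangle-Z(x)+b\big(\beta H(q^*)+\bar\dist r+\zeta\big)-N\zeta r^2\Big\}.
\]
Round each $q(y)$ to a multiple of $1/N$, upward if $Z(y)\ge0$ and downward otherwise. This lowers the expression in braces by at most $O(1)$, and it leaves only $N^{O(1)}$ possible vectors, all with entries in $[0,1]$. For each of them, \eqref{eq:mgf} differs from its value $\Gamma$ at $q^*$ by at most $\beta\bar\dist br$. Moreover,
\[
2\bar\dist br-N\zeta r^2\le\frac{\bar\dist^2b}{I\zeta}\le\zeta b .
\]
Bounding the maximum of the exponentials by their sum, we obtain
\[
\expt\,e^{\beta(\psi'-\psi)}\le N^{O(1)}\exp\big(-\Gamma+\beta^2bH(q^*)+2\zeta b\big).
\]
In an alert batch, $\Gamma\ge\beta^2bH(q^*)+\eta b$, by the choice of the main site and because $q^*(x)<\beta$. In a calm batch we use $\Gamma\ge0$ and $(\bar\dist+1)b\le\zeta N$. Thus, for large $n$,
\begin{equation}\label{eq:drift}
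\expt\,e^{\beta(\psi'-\psi)}\le
\begin{cases}e^{-\eta b/2},&\text{in an alert batch},\\ e^{\zeta N},&\text{in a calm batch}.\end{cases}
\end{equation}

\emph{Step 3: probability of failure.}
In a calm batch, $\psi\le\omega-N\esc_*$. Hence in every batch before failure,
\[
\expt\,e^{\beta\psi'}\le\tfrac12e^{\beta\psi}+e^{\zeta N-\beta N\esc_*}e^{\beta\omega}.
\]
Together with \eqref{eq:omega}, induction shows that after each batch
\begin{equation}\label{eq:moments}
\expt[e^{\beta\omega};\text{ no earlier failure}]\le2,\qquad
\expt[e^{\beta\psi};\text{ no earlier failure}]\le4e^{\zeta N-\beta N\esc_*}.
\end{equation}
By Markov's inequality, the first failure occurs at the end of a given batch with probability at most $4e^{-N(\beta\esc_*-2\eps)}$.

Suppose instead that the first failure is the pruning of $x$ after epoch $t$. The leader then lies outside $x+B_{2R}$. Hence $t>R$, and the chain of best predecessors of the leader differs from the true path in each of the last $R$ epochs. Let $\Delta$ be the sum of $Z(y)-Z(x)$ over the batches of these epochs, with $y$ on that chain. Since $\omega\le N\esc$ after epoch $t-R$, we have $\Delta\ge-N\esc$. Given the history at that time, there are at most $M_{2R+1}M_1^R$ possible chains. For each of them, \eqref{eq:pair} gives $\expt[e^{\beta\Delta};\text{ no earlier failure}]\le e^{-\eta NR}\le e^{-2N\esc}$. This type of failure therefore has probability $O(e^{-N\esc})$ per epoch.

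If $\eps$ is small enough, then $\beta\esc_*-2\eps>\esc-a$. A union bound over the $h$ epochs proves (i).

\emph{Step 4: fraction of contacts.}
Assume $\esc\le\dist$, and count only batches before failure. By \eqref{eq:omega} and \eqref{eq:moments}, a batch ends without $x$ as the unique leader with probability at most $2M_{2R+1}e^{-\eta b}=o(1)$. Allowing for the first batch of each epoch, the expected number of calm batches whose main site is not $x$ is at most $2h$. By \eqref{eq:drift} and Jensen's inequality, each of them increases $\psi$ by at most $2\zeta N$ on average. Similarly, each alert batch decreases $\psi$ by at least $\eta b/2$ on average.

Consider a calm batch with main site $x$. Lemma~\ref{lem:K}(iii) gives $K^+(q)-K(q)\le\dist(1-q(x))$. Since $\langle q,Z\rangle-Z(x)=\sum_{y\ne x}q(y)(Z(y)-Z(x))$, we get
\[
\psi'-\psi\le\zeta b+\sum_{y\ne x}Z(y)^++\big(\beta b\dist-Z(x)\big)^+ .
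\]
Here $\expt[Z(y)^+]\le\expt[e^{Z(y)}]=1$, and the last term has mean $o(b)$ by the law of large numbers in $L^1$. The mean increase is thus at most $2\zeta b$.

By \eqref{eq:psilow}, $\psi$ never falls more than $\zeta N$ below its initial value. Summing the increments gives
\[
\frac{\eta b}2\,\expt[\text{number of alert batches}]\le\zeta N+4\zeta Nh+2\zeta Nh\le7\zeta Nh .
\]
The expected fraction of alert batches is therefore at most $14\zeta/\eta\le\eps$. An observation that is not a contact is taken away from the main site, or in an alert batch, or in a calm batch with a wrong main site, or after failure. The expected fraction of such observations is at most $\eps+\eps+2/I+o(1)\le3\eps$.
\end{IEEEproof}

\section{Optimal Detection Delay}\label{sec:main}
It remains to find the anomaly in the first place, and to turn the evidence of the tracker into an alarm.

\begin{lemma}[\bit{Randomized search}]\label{lem:search}
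There is a search of at most $h_0=O(n\log^2n)$ epochs with the following property. If the anomaly is present throughout, then with probability $1-o(1)$, uniformly over paths, the search ends by reporting the current position of the anomaly.
\end{lemma}
\begin{IEEEproof}
Let $c_2=C(\frac12)/(2M_1)$ and $R_0=\lceil4\log n/(c_2N)\rceil$. A \emph{trial} starts from a guess $z$ for the position in the preceding epoch and lasts $R_0$ epochs. In each epoch it takes at least $N/(2M_1)$ observations at each region of $z+S$, and replaces $z$ by the region with the largest log-likelihood ratio. The epoch \emph{passes} if this value is at least $c_2N$. The trial is \emph{accepted} if all its epochs pass. The search reports the final guess of the first accepted trial.

By Markov's inequality, an epoch passes with a wrong guess with conditional probability at most $M_1e^{-c_2N}\le e^{-c_2N/2}$. By the Chernoff bound, an observed region that contains the anomaly misses the threshold with probability at most $e^{-c_2N/2}$. Since $R_0=e^{o(N)}$, a trial with a correct initial guess is accepted with probability $1-o(1)$.

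Let $\ell=1+2R_0\max_{s\in S}\|s\|_\infty$ and $u=\lfloor L/(2\ell)\rfloor$. A \emph{sweep} travels to a fresh uniformly random region $z_0$ and runs trials from $z_0+j\ell e_1$, for $0\le j<u$. The trials start $2R_0$ epochs apart on a fixed timetable, which leaves enough time for travel. A sweep takes $O(L)$ epochs. The initial guesses advance faster than the anomaly can, and they do not lap it. The events that the different initial guesses are correct are therefore disjoint, and their union has probability $u/n$.

Schedule $\lceil(n/u)\log n\rceil$ sweeps. They take $O(nR_0\log n)=O(n\log^2n)$ epochs and contain $O(n\log n)$ trials. With probability at least $1-1/n$, some initial guess is correct. So some trial is accepted with probability $1-o(1)$.

A trial whose initial guess is not within $B_{2R_0}$ of the anomaly makes no contact, and is accepted with probability at most $e^{-c_2NR_0/2}\le n^{-2}$. The expected number of the other trials is $O(M_{2R_0}\log n)=e^{o(N)}$. Each of them is accepted with a wrong final guess with probability at most $e^{-c_2N/2}$. A wrong report thus has probability $o(1)$.
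\end{IEEEproof}

\begin{theorem}[\bit{Optimal delay for a moving anomaly}]\label{thm:main}
Under (A1)--(A4) and \eqref{eq:regime}, the following statements hold:
\begin{enumerate}
\item the optimal delay satisfies
\[
\delta^*=e^{o(mk)}\Big[n+\big(1+ne^{-mk\esc}\big)\log\gamma\Big];
\]
\item if $mk/\log n\to c\in(0,\infty)$ and $\log\gamma\ge n^2$, then
\[
\delta^*=n^{\max\{1-c\esc,\,0\}+o(1)}\log\gamma;
\]
\item if, in addition to the hypotheses of (ii), $c\esc>1$ and $\esc\le\dist$, then
\[
\delta^*=(1+o(1))\frac{\log\gamma}{m\dist}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The lower bounds are in Theorem~\ref{thm:lower}, and (ii) follows from (i). We construct a policy for the upper bounds in (i) and (iii).

Fix $a\in(0,\esc)$, and let $\eps<1/256$ be small enough for Theorem~\ref{thm:tracker}. Set
\[
h=\big\lfloor\min\{e^{N(\esc-a)},\,n\log^3n\}\big\rfloor .
\]
Let $g=\eps\dist/(2J)$ for (i), and $g=(1-2\sqrt\eps)\dist$ for (iii). The policy runs in cycles of $h_0+h$ epochs. Each cycle runs the search of Lemma~\ref{lem:search} with fresh randomness. If a position is reported, it immediately runs Algorithm~\ref{algo:tracker} for $h$ epochs. It then idles until the cycle ends. The cycle \emph{succeeds} if the tracker was run and its largest final score is at least $gNh$.

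Suppose that there is no anomaly. Each finite score is the log-likelihood ratio along one of $M_1^h$ paths from the reported position, and each of these likelihood ratios has mean one. A cycle therefore succeeds with conditional probability at most $p_0=M_1^he^{-gNh}$.

Suppose that the anomaly is present throughout the cycle. If the report is correct and the tracker does not fail, the score of the true position is at least the sum of the log-likelihood ratios of the tracker's contacts. By the strong law, with probability $1-o(1)$ this sum is $(1+o(1))\dist$ times the number of contacts. For (i), that number is at least $\eps Nh/J$. For (iii), by Theorem~\ref{thm:tracker}(ii) and Markov's inequality, it is at least $(1-\sqrt\eps)Nh$ with probability at least $1-3\sqrt\eps$. In both cases the cycle succeeds with conditional probability at least $1-4\sqrt\eps$ for large $n$.

The alarm is a CUSUM test on the outcomes of the cycles. A counter $U$ starts at $0$. It becomes $U+1$ after a successful cycle and $(U-1)^+$ after any other. With $\theta=1/(2p_0)$, the alarm is raised when $U$ reaches $\rho=\lceil\log\gamma/\log\theta\rceil$. Note that $\log\theta=(1-o(1))gNh$.

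Without an anomaly, $p_0\theta+1/\theta\le1$ for large $n$. Hence $\theta^U$ does not increase in mean when $U\ge1$, and it increases by at most $\frac12$ in mean when $U=0$. By optional stopping, the expected number of cycles before an alarm is at least $2(\theta^\rho-1)\ge\gamma$. The policy thus meets the false alarm constraint.

After the cycle that contains $\nu$, the counter has drift at least $1-8\sqrt\eps$ per cycle, whatever the history. The delay is therefore at most
\begin{equation}\label{eq:upper}
k(h_0+h)\Big(1+\frac{\rho}{1-8\sqrt\eps}\Big)
\le3k(h_0+h)+\frac{1+o(1)}{1-8\sqrt\eps}\Big(1+\frac{h_0}h\Big)\frac{\log\gamma}{mg}.
\end{equation}
We have $k(h_0+h)=O(n\log^4n)$ and $h_0/h\le o(1)+ne^{-N(\esc-a)+o(N)}$. Since $a$ is arbitrary, (i) follows.

For (iii), choose $a$ with $c(\esc-a)>1$. Then $h_0/h\to0$, and the first term on the right of \eqref{eq:upper} is $o(\log\gamma/m)$. Letting $\eps\to0$ completes the proof.
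\end{IEEEproof}

\begin{remark}[\bit{When motion matters}]
The three terms in Theorem~\ref{thm:main}(i) account for finding the anomaly, collecting the evidence, and finding the anomaly again after each escape. Up to factors $e^{o(mk)}$, the last term is the largest exactly when $e^{mk\esc}<\min\{n,\log\gamma\}$. The threshold $mk\esc=\log n$ therefore concerns very small false alarm rates, as is usual in the first-order theory of quickest detection. \oprocend
\end{remark}

\begin{example}[\bit{Gaussian sensors in the plane}]
Let $f^0=\mathcal N(0,1)$ and $f^1=\mathcal N(\mu,1)$, so that $\dist=\mu^2/2$ and $C(s)=\dist s(1-s)$. On both standard planar grids, $M_t>2t(t+1)$, and so $\bar\esc<\dist/2=2C(\frac12)$. All hypotheses of Theorem~\ref{thm:closed} hold. With eight neighbors, $M_t=(2t+1)^2$ and
\[
\esc=\dist\sum_{t\ge1}\Big(\frac1{(2t+1)^2}-\frac1{(2t+1)^4}\Big)=\Big(\frac{\pi^2}8-\frac{\pi^4}{96}\Big)\dist\approx0.219\,\dist .
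\]
With four neighbors, $M_t=2t^2+2t+1$ and $\esc\approx0.392\,\dist$. The critical fleet sizes are approximately $4.57\log n/(k\dist)$ and $2.55\log n/(k\dist)$, respectively. With eight neighbors, the first term of the series is $8\dist/81$, less than half of the total. Most of the exponent thus comes from the chance to recover the anomaly after it has been missed for a whole epoch. \oprocend
\end{example}

\section{Conclusions}
We studied spatial quickest detection of an anomaly that follows a worst-case path on a large torus of identical regions. In the regime \eqref{eq:regime}, we determined the optimal delay over all routing and detection policies, up to a factor $e^{o(mk)}$. The sensors and the geometry enter through one constant, the escape exponent. We characterized it for all sensors with finite divergences, and evaluated it on the standard grids under a condition that includes Gaussian mean shifts.

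Several questions remain open. First, our tracker solves a convex program whose dimension is bounded independently of $n$, $N$ and $\gamma$, but we have not given an efficient way to evaluate its objective. A simpler rule with the same exponent would be useful. Second, when $\esc>\dist$ we have not determined the first-order constant above the threshold. Third, we assumed identical regions and known instants of motion. Last, an anomaly that watches the vehicles could avoid the sweeps of Lemma~\ref{lem:search}, and would require a different search.

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:path}}
We adapt the multiscale construction of \citet{HM} to obtain a bound modulo $L$. Let $U_{i,l}$, for $i,l\ge0$, be independent and uniform on $[0,1]$, and let $a_i=(1-2^{-1/4})2^{-i/4}$. Define
\[
v_j=\sum_{i\ge0}a_iU_{i,\lfloor j/2^i\rfloor}\in[0,1],\qquad X_j=\Big\lfloor\sum_{l<j}v_l\Big\rfloor .
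\]
The steps of $X$ lie in $\{0,1\}$. The indices $j,\dots,j+t-1$ contain a complete dyadic block of some length $2^i\ge t/4$. The level-$i$ variable of this block does not affect $X_0,\dots,X_j$. It enters the sum that defines $X_{j+t}$ with coefficient $w=a_i2^i$, which is at least a constant times $t^{3/4}$. Given all the other variables, that sum is uniform on an interval of length $w$. Hence each residue of $X_{j+t}$ modulo $L$ has conditional probability at most $1/w+1/L$.

Take $d$ independent copies of $X$ as the coordinates of $Y$, and advance them in rotation. In $t\ge d$ steps of $Y$, each coordinate advances at least $t/(2d)$ times. The conditional probability of any residue class is then $O((t^{-3/4}+L^{-1})^d)$, which is $O(t^{-3/2}+L^{-d})$ because $d\ge2$. For $t<d$ the bound holds after enlarging the constant. \oprocend

\end{document}
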